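# Nearly Tight Bounds for Fitting Flats

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P$ be a set of $n$ points in $\mathbb R^d$. A smallest radius $k$-flat for $P$ is an affine subspace of dimension $k$ that minimizes the largest distance to a point of $P$. We determine the time needed to approximate it within $1+\epsilon$, up to logarithmic factors in the exponent, assuming the Gap Exponential Time Hypothesis (Gap-ETH). A deterministic algorithm takes $2^{O((k^2/\epsilon)\log^2(2k/\epsilon))}dn$ time, where the earlier linear-time algorithms were doubly exponential in $k$. Under Gap-ETH, no algorithm takes $2^{ck^2/\epsilon}(dn)^{O(1)}$ time, for some constant $c>0$. This holds for each fixed small enough $\epsilon$, and also for each fixed large enough $k$. Under ETH alone, the same holds with exponent $ck^2/\sqrt\epsilon$. We also give a randomized algorithm with approximation ratio $O(k^{1/4})$ and running time polynomial in both the input size and $k$. The earlier ratios in terms of $k$ were of order $\sqrt k$ or worse.

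## 1 Introduction

For a set $P\subset\mathbb R^d$ of $n$ points, the *radius* of a flat $F$ is $\max_{p\in P}\operatorname{dist}(p,F)$. Let $R$ be the smallest radius of a $k$-flat. For $k=0$ this is the radius of the smallest enclosing ball, for $k=1$ that of the smallest enclosing cylinder, and for $k=d-1$ half the width. Finding the flat is also called $\ell_\infty$ subspace approximation.

Core-sets [BHI, BC] give a $(1+\epsilon)$-approximation for balls in time polynomial in $n$, $d$ and $1/\epsilon$. For flats the cost has been much higher. Bădoiu and Clarkson [BC], improving on Har-Peled and Varadarajan [HV1], obtained time $dn^{O(k/\epsilon^5)}$ for one flat. Time linear in $dn$ was reached in [HV2], and Panigrahy [P] improved it to
$$2^{e^{O(k^2)}\epsilon^{-2}\log(1/\epsilon)}\,dn .$$
Shyamalkumar and Varadarajan [SV] fit a subspace under the $\ell_\tau$ norm of the distances in time $2^{O((\tau k^2/\epsilon)\log^2(k/\epsilon))}dn$. Approximating the maximum this way needs $\tau$ of order $(\log n)/\epsilon$, which puts $k$ and $\epsilon$ back in the exponent of $n$. The problem is NP-hard already for $k=1$ [M], but we know of no earlier result that excludes time $2^{O(k)}(dn)^{O(1)}$ for fixed $\epsilon$.

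We show that the right exponent is $k^2/\epsilon$, up to logarithmic factors and assuming Gap-ETH for the lower bound. The algorithm collects about $k/\epsilon$ farthest points, as a core-set construction does, and guesses $k$ coordinates for each. The lower bound shows that a flat can be forced to encode $\Omega(k^2/\epsilon)$ bits, in the form of $\Omega(1/\epsilon)$ orthogonal $k\times k$ matrices. It applies once $k$ and $1/\epsilon$ exceed fixed constants.

Since polynomial time cannot give arbitrarily good ratios for large $k$, we also ask what it can give. Varadarajan, Venkatesh, Ye and Zhang [VVYZ] obtained ratio $O(\sqrt{\log n})$. The ratios in terms of $k$ that we know of, from greedy choices or enclosing ellipsoids, are of order $\sqrt k$ or worse; see [HV2, IK, EKMWZ]. We obtain $O(k^{1/4})$ with a randomized algorithm, as one point of a trade-off between ratio and time.

Section 2 gives the $(1+\epsilon)$-approximation, Section 3 the lower bound, and Section 4 the trade-off. Throughout, $1\le k<d$ and $0<\epsilon\le1$. We write $|x|$ for the Euclidean norm and $\|A\|$ for the operator norm.

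## 2 Fitting a flat in linear time

Translate $P$ so that $0\in P$. If $P$ spans at most $k$ dimensions then $R=0$ and the problem is trivial, so assume otherwise. Fix an optimal flat $F^*=o+L^*$, where $L^*$ is a linear subspace and $o\perp L^*$. Then $|o|\le R$, and every point of $P$ is within $2R$ of $L^*$.

We start from a rough solution, given by the standard maximum volume argument (see [GT]).

**Lemma 2.1.** *In $k^{O(1)}dn$ time one can find linearly independent $v_1,\dots,v_k\in P$ with the following property. For every $p\in P$, the projection $y_p$ of $p$ onto $L_0=\operatorname{span}(v_1,\dots,v_k)$ satisfies*
$$y_p=\sum_i c_iv_i\ \text{ with all }|c_i|\le2,\qquad |p-y_p|\le4(k+1)R .$$

*Proof.* Repeatedly choosing the point farthest from the current span gives $k$ vectors whose parallelepiped has at least $1/k!$ times the largest possible volume [CM]. While exchanging some $v_i$ for some $p$ more than doubles the volume, make the exchange. This stops after $O(k\log 2k)$ exchanges, at volume $V$ say. Exchanging $v_i$ for $p$ gives volume at least $|c_i|V$, so $|c_i|\le2$.

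Put $w_0=p$ and $w_i=v_i$. The projections of these $k+1$ vectors onto $L^*$ are linearly dependent. Scale a dependence $(\gamma_i)$ so that $\gamma_j=\max_i|\gamma_i|=1$. Then $|\sum_i\gamma_iw_i|\le2(k+1)R$, so $w_j$ is within $2(k+1)R$ of the span of the others, and those others have volume at most $2V$. Computing the volume of all $k+1$ vectors in two ways gives $|p-y_p|\,V\le2(k+1)R\cdot2V$. ∎

The radius of $L_0$ lies between $R$ and $4(k+1)R$. By trying $O(\log 2k)$ values, we may therefore assume that we know a number $r$ with $R\le r<2R$.

The next lemma lets us use $L_0$ as a coordinate system for the unknown flat $F^*$.

**Lemma 2.2.** *There is a linear isometry $U:L_0\to L^*$ such that $|y-Uy|\le\sqrt2\operatorname{dist}(y,L^*)$ for all $y\in L_0$. The projection of any $p\in P$ onto $F^*$ is $o+Ua_p^*$ for a point $a_p^*\in L_0$ with $|a^*_p-y_p|\le25kR$.*

*Proof.* Take orthonormal bases $(f_i)$ of $L_0$ and $(g_i)$ of $L^*$ with $\langle f_i,g_i\rangle=\cos\theta_i\ge0$ and $\langle f_i,g_l\rangle=0$ for $i\ne l$. These exist by the singular value decomposition. Put $Uf_i=g_i$. The vectors $f_i-g_i$ are orthogonal, with squared lengths $2-2\cos\theta_i\le2\sin^2\theta_i$. Since $\operatorname{dist}(y,L^*)^2=\sum_i\langle y,f_i\rangle^2\sin^2\theta_i$, the first claim follows.

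The point $Ua_p^*$ is the projection of $p$ onto $L^*$. Hence
$$|a_p^*-y_p|\le|Ua_p^*-p|+|p-y_p|+|y_p-Uy_p|\le(1+\sqrt2)\bigl(2+4(k+1)\bigr)R\le25kR.\qquad∎$$

**Theorem 2.1.** *A $k$-flat of radius at most $(1+\epsilon)R$ can be found deterministically with $2^{O((k^2/\epsilon)\log^2(2k/\epsilon))}dn$ arithmetic operations.*

*Proof.* As in [P], we guess where each farthest point projects onto the optimal flat. We then refit the whole flat by least squares. The analysis uses the determinant argument for online regression [AW, V].

Identify $L_0$ with $\mathbb R^k$, and write $\hat a=(1,a)$ for $a\in L_0$. A $d\times(k+1)$ matrix $X$ defines the flat $F(X)=\{X\hat a:a\in L_0\}$, of dimension at most $k$. Define $X_0$ by $X_0\hat a=a$, and $X^*$ by $X^*\hat a=o+Ua$. Let
$$H_0=\begin{pmatrix}1&0\\0&r^2I+\sum_iv_iv_i^T\end{pmatrix}.$$
Let $Z$ be the set of points of norm at most $26kr$ in a cubic grid in $L_0$ of spacing $r\sqrt{\epsilon/k}$. It has $(2k/\epsilon)^{O(k)}$ points.

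The algorithm runs for $T$ steps, with $T$ fixed below. Step $t$ is as follows.

1. Find the point $p_t\in P$ farthest from $F(X_{t-1})$.
2. Guess $z_t\in Z$, and put $a_t=y_{p_t}+z_t$.
3. Let $X_t$ minimize
$$\Psi_t(X)=\operatorname{tr}\bigl((X-X_0)H_0(X-X_0)^T\bigr)+\sum_{s\le t}|p_s-X\hat a_s|^2 .$$

We try all sequences of guesses and return the best flat seen, enlarged to dimension $k$ if necessary.

By Lemma 2.2, some sequence of guesses has $|a_t-a^*_{p_t}|\le r\sqrt\epsilon/2$ at every step. Consider that sequence, and let $m_t=\Psi_t(X_t)$. We bound $m_T$ from both sides.

The guessing error is parallel to $F^*$, so $|p_t-X^*\hat a_t|^2\le(1+\epsilon)R^2$. By Lemma 2.2,
$$\Psi_0(X^*)=|o|^2+r^2\sum_i|f_i-Uf_i|^2+\sum_i|v_i-Uv_i|^2\le R^2+8kR^2+8kR^2 .$$
Therefore
$$m_T\le\Psi_T(X^*)\le17kR^2+(1+\epsilon)TR^2.\tag{2.1}$$

For the other side, put $H_t=H_{t-1}+\hat a_t\hat a_t^T$ and $\ell_t=\hat a_t^TH_{t-1}^{-1}\hat a_t$. The quadratic $\Psi_{t-1}$ can be written as
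$$\Psi_{t-1}(X)=m_{t-1}+\operatorname{tr}\bigl((X-X_{t-1})H_{t-1}(X-X_{t-1})^T\bigr).$$
Adding the new term and minimizing row by row gives
$$m_t=m_{t-1}+\frac{|p_t-X_{t-1}\hat a_t|^2}{1+\ell_t}.$$
Suppose that each of $F(X_0),\dots,F(X_{T-1})$ has radius greater than $(1+\epsilon)R$. Then each numerator exceeds $(1+2\epsilon)R^2$. Using $1/x\ge1-\ln x$ and $m_0=0$,
$$m_T>(1+2\epsilon)R^2(T-\Lambda),\qquad\text{where }\Lambda=\sum_t\ln(1+\ell_t)=\ln\frac{\det H_T}{\det H_0}.\tag{2.2}$$

For a matrix $B$ of full row rank, $a^T(BB^T)^{-1}a$ is the least value of $|w|^2$ subject to $Bw=a$. Apply this to $B=(v_1,\dots,v_k,rI)$ and $a_t=\sum_ic_iv_i+z_t$. We get
$$\hat a_t^TH_0^{-1}\hat a_t\le1+4k+(26k)^2\le700k^2 .$$
So $H_T\preceq(1+700k^2T)H_0$, and $\Lambda\le(k+1)\ln(1+700k^2T)$. Together, (2.1) and (2.2) give
$$\epsilon T<17k+3(k+1)\ln(1+700k^2T).$$
This is false for a suitable $T=O((k/\epsilon)\log(2k/\epsilon))$, so one of the flats has radius at most $(1+\epsilon)R$. There are $|Z|^T$ sequences of guesses, and each takes $(2k/\epsilon)^{O(1)}dn$ time. ∎

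## 3 Lower bound

ETH [IP] asserts that for some $c_0>0$, satisfiability of 3-CNF formulas on $N$ variables cannot be decided in time $2^{c_0N}$.

Gap-ETH [D, MR] asserts the following for some constants $c_0,\gamma,\Delta>0$. Among 3-CNF formulas on $N$ variables in which each variable occurs in at most $\Delta$ clauses, no algorithm running in time $2^{c_0N}$ distinguishes the satisfiable ones from those for which every assignment falsifies at least $\gamma N$ clauses. The bound on occurrences is without loss of generality [PY].

A line can encode a truth assignment in the signs of its direction, as in the NP-hardness proof for cylinders [M]. We replace each sign by an orthogonal $k\times k$ matrix. Each of $\Omega(k)$ columns of that matrix will carry $\Omega(k)$ bits.

Let $\rho=1/20$, let $h$ be the largest power of two not exceeding $k$, and put
$$t=\lfloor\rho^2h/8\rfloor,\qquad s=\lfloor\rho^2h/4\rfloor .$$
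We assume that $k$ exceeds a large constant $k_0$, so that $ts=\Theta(k^2)$. A *label* is a pair $(i,a)$ with $1\le i\le t$ and $a\in\{0,1\}^s$. Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$.

**Lemma 3.1.** *In $2^{O(k)}$ time one can assign to each label a set of unit vectors in $\mathbb R^k$, its codewords, so that:*

*(a) codewords of different labels have inner product at most $\rho$ in absolute value;*

*(b) for all $a_1,\dots,a_t\in\{0,1\}^s$ there is an orthogonal $k\times k$ matrix $O$ such that, for each $i\le t$, $Oe_i$ is within $\rho/2$ of a codeword of $(i,a_i)$.*

*Proof.* We work in $\mathbb R^h\subseteq\mathbb R^k$. The rows of the Sylvester Hadamard matrix of order $h$ are closed under the entrywise product $\circ$. Give each label a vector $\sigma\in\{\pm1\}^h$, and let its codewords be the vectors $\sigma\circ w/\sqrt h$ for the rows $w$. They form an orthonormal basis of $\mathbb R^h$.

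Property (a) asks that $|\langle\sigma\circ\sigma',w\rangle|\le\rho h$ for all rows $w$, whenever $\sigma$ and $\sigma'$ belong to different labels. For fixed $\sigma'$, a random $\sigma$ violates this with probability at most $2he^{-\rho^2h/2}$, by Hoeffding's inequality. For large $h$ we have $t2^s\cdot2he^{-\rho^2h/2}<1$, so the vectors $\sigma$ can be chosen one at a time by exhaustive search.

For (b), choose the columns of $O$ in order. Project the $h$ codewords of $(i,a_i)$ onto the span of the first $i-1$ columns. The squared lengths sum to $i-1$, so one of them is at most $t/h\le\rho^2/8$. Subtract the projection from that codeword and normalize. This moves it by at most $\sqrt2\cdot\rho/\sqrt8=\rho/2$, and the result is column $i$. Finally, complete the $t$ columns to an orthogonal matrix. ∎

We say that a unit vector *has label* $(i,a)$ if it is within $\rho$ of a codeword of $(i,a)$. By (a), a vector has at most one label. Put $K=6400/\rho^2$.

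**Lemma 3.2.** *Let $m\ge1$ be an integer and let $0<\delta\le\rho^2/10^4$. Let $\varphi$ be a 3-CNF formula with $M\ge1$ clauses and at most $mts$ variables. In time $M^{O(1)}(m/\delta)^{O(k)}$ one can construct a set $P\subset\mathbb R^{k(m+1)}$ such that:*

*(a) if $\varphi$ is satisfiable, then $R\le1$;*

*(b) if $R^2\le1+\delta/m$, then there are an assignment and a set of at most $\lfloor K\delta m\rfloor ts$ variables such that every falsified clause contains one of these variables.*

*Proof.* Split the coordinates into blocks $0,1,\dots,m$, each of dimension $k$. Split the variables into groups $(b,i)$ with $1\le b\le m$ and $1\le i\le t$, each of at most $s$ variables. A label $(i,a)$ specifies values for the variables of any group $(b,i)$. By repeating literals, assume that every clause has exactly three.

The set $P$ will be symmetric about the origin. By convexity of the distance function, moving a flat to the origin then does not increase its radius. So we consider only linear subspaces. We represent one by a matrix $W$ with $k$ orthonormal columns, whose $k\times k$ blocks are $W_0,\dots,W_m$.

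To *impose* a pair $(z,\theta)$, where $0<\theta<|z|^2$, means to add the points $\pm z/\sqrt{|z|^2-\theta}$ to $P$. The squared distance from $z$ to the subspace is $|z|^2-|W^Tz|^2$. So the two points are within distance 1 of the subspace exactly when $|W^Tz|^2\ge\theta$. If their squared distance is at most $1+\delta/m$, then
$$|W^Tz|^2\ge\theta-|z|^2\delta/m.\tag{3.1}$$

Let $\mathcal N$ be a $(\delta/\sqrt m)$-net of the unit sphere of $\mathbb R^k$, with $(m/\delta)^{O(k)}$ points. For $v\in\mathcal N$, let $z(b,i,v)$ be the vector with $e_i/\sqrt m$ in block 0, with $-v$ in block $b$, and zero elsewhere. Put $\theta_0=\rho^2/(8m)$. We impose three kinds of pairs.

1. For each $v\in\mathcal N$ and each block $b$, impose the vector with $v$ in block $b$ and zero elsewhere. Use $\theta=1/2$ if $b=0$, and $\theta=1/(2m)$ otherwise.
2. For each group $(b,i)$ and each $v\in\mathcal N$ having no label of the form $(i,a)$, impose $(z(b,i,v),\theta_0)$.
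3. Consider a clause whose literals lie in groups $(b_l,i_l)$, $l=1,2,3$. For all $v_1,v_2,v_3\in\mathcal N$ such that each $v_l$ has a label $(i_l,a_l)$ falsifying literal $l$, impose $\bigl(\sum_lz(b_l,i_l,v_l),\theta_0\bigr)$.

The vectors of kinds 2 and 3 satisfy $1/m\le|z|^2\le18$.

*Proof of (a).* Take a satisfying assignment. For each $b\ge1$, let $O_b$ be the matrix that Lemma 3.1(b) gives for the values of the groups $(b,1),\dots,(b,t)$. Put $W_0=I/\sqrt2$ and $W_b=O_b/\sqrt{2m}$. Then $W^TW=I$, and the pairs of kind 1 hold with equality. Moreover,
$$W^Tz(b,i,v)=(e_i-O_b^Tv)/\sqrt{2m}.$$
For a pair of kind 2 we have $|O_be_i-v|\ge\rho/2$, and hence $|W^Tz|^2\ge\theta_0$.

For a pair of kind 3, suppose that literal 1 is true. Consider the inner product of $e_{i_1}$ with each of the three vectors $e_{i_l}-O_{b_l}^Tv_l$.

- For $l=1$, the vectors $O_{b_1}e_{i_1}$ and $v_1$ are within $\rho/2$ and $\rho$ of codewords of different labels. The inner product is therefore at least $1-5\rho/2$.
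- For $l\ne1$ with $i_l=i_1$, it is nonnegative.
- For $i_l\ne i_1$, the vectors $O_{b_l}e_{i_1}$ and $v_l$ are again near codewords of different labels. The inner product is at least $-5\rho/2$.

The total is at least $1-15\rho/2>\rho/2$, so again $|W^Tz|^2\ge\theta_0$.

*Proof of (b).* Let $W$ represent an optimal subspace. Put $V_0=\sqrt2\,W_0$ and $V_b=\sqrt{2m}\,W_b$ for $b\ge1$. All these matrices have norm at most $\sqrt{2m}$.

By (3.1) for the pairs of kind 1, $|V_b^Tv|^2\ge1-2\delta$ for all $v\in\mathcal N$. Passing from the net to the sphere costs at most $\sqrt2\,\delta$. So every singular value of every $V_b$ is at least $1-4\delta$.

Write the polar decompositions $V_b=O_bS_b$, where $O_b$ is orthogonal and $S_b\succeq(1-4\delta)I$. By changing the basis of the subspace, assume $O_0=I$. The identity $W^TW=I$ reads $S_0^2+\frac1m\sum_{b\ge1}S_b^2=2I$. Since $(S_b-I)^2\preceq S_b^2-(1-8\delta)I$, we obtain
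$$(S_0-I)^2+\frac1m\sum_{b\ge1}(S_b-I)^2\preceq16\delta I.\tag{3.2}$$

Call a group $(b,i)$ *good* if $|(S_b-I)e_i|\le\rho/20$. By (3.2), for each $i$ at most $\lfloor K\delta m\rfloor$ groups $(b,i)$ are not good. Their variables form the exceptional set.

For a good group, choose $v_{b,i}\in\mathcal N$ within $\delta/\sqrt m$ of $O_be_i$. By (3.2) we also have $|(S_0-I)e_i|\le4\sqrt\delta$, and so
$$\sqrt{2m}\,|W^Tz(b,i,v_{b,i})|=|S_0e_i-S_bO_b^Tv_{b,i}|\le4\sqrt\delta+\frac\rho{20}+\sqrt2\,\delta\le\frac\rho{10}.$$
Thus any sum $z$ of at most three such vectors has
$$|W^Tz|^2\le\frac{9\rho^2}{200m}<\theta_0-\frac{18\delta}m .$$
By (3.1), no such sum was imposed with $\theta_0$.

The pairs of kind 2 now show that $v_{b,i}$ has a label $(i,a)$ for every good group. Assign the values $a$ to that group, and assign the remaining variables arbitrarily. The pairs of kind 3 show that no clause with all its variables in good groups is falsified. ∎

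**Theorem 3.1.** *Assume Gap-ETH. There are constants $c>0$ and $k_0$ such that no algorithm finds a $k$-flat of radius at most $(1+\epsilon)R$ in time $2^{ck^2/\epsilon}(dn)^{O(1)}$. This holds for each fixed $\epsilon\le c$ as $k$ grows, and for each fixed $k\ge k_0$ as $\epsilon$ decreases. Assuming only ETH, the same statements hold for time $2^{ck^2/\sqrt\epsilon}(dn)^{O(1)}$.*

*Proof.* Let $\varphi$ have $N$ variables, with $N$ large, and apply Lemma 3.2. We choose $\delta$ and $m$ below so that $\epsilon\le\delta/(4m)$. A $(1+\epsilon)$-approximation then distinguishes $R\le1$ from $R^2>1+\delta/m$. It still does so after the coordinates are rounded to $O(\log(km/\delta))$ bits.

In each regime one parameter is free, either $k$ or $\epsilon$. Choose it so that $N\le mts\le CN$, where $C$ is an absolute constant. Then $mk^2=\Theta(N)$. With the choices of $\delta$ below, $k\log(m/\delta)=o(N)$ in both regimes. So the construction time, and every fixed power of $dn$, is $2^{o(N)}$.

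For Gap-ETH, let $\delta\le\rho^2/10^4$ be a constant with $KC\Delta\delta<\gamma$, and let $m=\lfloor\delta/(4\epsilon)\rfloor$. If $R^2\le1+\delta/m$, then Lemma 3.2(b) gives an assignment that falsifies fewer than $\gamma N$ clauses. Since $k^2/\epsilon=O(N)$, the supposed algorithm contradicts Gap-ETH when $c$ is small enough.

For ETH, let $m=\lfloor(8K\epsilon)^{-1/2}\rfloor$ and $\delta=1/(2Km)$. The exceptional set in Lemma 3.2(b) is then empty, so the algorithm decides satisfiability. Here $k^2/\sqrt\epsilon=O(N)$, which gives the contradiction. ∎

The reduction is deterministic. If the hypotheses are assumed for randomized algorithms, the theorem holds for randomized algorithms too.

## 4 Simple algorithm for larger ratios

The algorithm starts from the semidefinite relaxation of [VVYZ], which settles all but some number $t$ of dimensions. If $t$ is large, Gaussian rounding is accurate. If $t$ is small, a random matrix has a fair chance of being correlated with the optimum, and a second convex program exploits that correlation.

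The second step is a matrix version of the use of random directions to approximate radii [BGKKLS]. For $k=d-1$, the algorithm amounts to taking the better of two known methods, semidefinite rounding and random directions.

We use two standard Gaussian estimates.

- A $D\times t$ matrix of independent standard Gaussians has norm greater than $\sqrt D+\sqrt t+x$ with probability at most $e^{-x^2/2}$ [DS].
- If $\mathcal A=-\mathcal A$, then the standard Gaussian measure of $u+\mathcal A$ is at least $e^{-|u|^2/2}$ times that of $\mathcal A$. This follows by averaging the density at $u+x$ and $u-x$.

As usual, we describe the algorithm with exact solutions to the convex programs. The constant factors leave room to solve them approximately, in time polynomial in the length of a rational input.

**Theorem 4.1.** *Let $\alpha\ge1$ and $\lambda=\min(k,\ln n)$. A randomized algorithm finds a $k$-flat of radius $O(\alpha R)$ with probability at least $2/3$. Its running time is $e^{O(k\lambda/\alpha^4)}$ times a polynomial in the input size. In particular, ratio $O(k^{1/4})$ is achieved in polynomial time.*

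*Proof.* Use the setting of Section 2, so that $0\in P$ and $n\ge k+2$. By Lemma 2.1 we may assume that we know a number $r$ with $2R\le r<4R$. Write $\Pi_G$ for the orthogonal projection onto a subspace $G$.

The subspace $G^*=(L^*)^\perp$ has dimension $d-k$, and $|\Pi_{G^*}p|\le r$ for all $p\in P$. It suffices to find a subspace $G$ of dimension $d-k$ with $|\Pi_Gp|=O(\alpha r)$ for all $p$, and to return $G^\perp$.

Find a symmetric matrix $Q$ with
$$0\preceq Q\preceq I,\qquad\operatorname{tr}Q\ge d-k,\qquad p^TQp\le r^2\ \text{ for all }p\in P.$$
The matrix $\Pi_{G^*}$ shows that one exists. Let $G_1$ be the span of the eigenvectors of $Q$ with eigenvalue greater than $1/2$. Then $|\Pi_{G_1}p|^2\le2r^2$.

Put $E=G_1^\perp$, $D=\dim E$ and $t=D-k$, so that $\dim G_1=d-k-t$. If $t\le0$, a subspace of $G_1$ will do. Otherwise we have three facts:

- $D\le2k$, because $\operatorname{tr}(I-Q)\le k$;
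- the restriction of $Q$ to $E$ has trace at least $t$ and norm at most $1/2$;
- $G^*\cap E$ has dimension at least $t$.

Replace each $p$ by $\Pi_Ep$ and work in $E$. We will find a $t$-dimensional subspace $G_2\subseteq E$ with $|\Pi_{G_2}p|=O(\alpha r)$ for all $p$. Then $G=G_1+G_2$ is as required. There are two cases.

*Case 1: $t\ge\lambda/\alpha^2$.* Scale down the restriction of $Q$ to a matrix $Q'$ of trace exactly $t$. Let $\Gamma$ be a $D\times20t$ standard Gaussian matrix, and put $B=Q'^{1/2}\Gamma$ and $A=B^TB/(20t)$. Since $\operatorname{tr}Q'^2\le t/2$,
$$\mathbb E\operatorname{tr}A=t,\qquad\mathbb E\operatorname{tr}A^2=\Bigl(1+\frac1{20t}\Bigr)\operatorname{tr}Q'^2+\frac t{20}\le0.575\,t .$$
The function $3(x-1/400)-9x^2/4$ is at most 1 everywhere, and is at most 0 for $x\le1/400$. Sum it over the $20t$ eigenvalues of $A$. The expected number of eigenvalues above $1/400$ is then at least
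$$3t-0.15\,t-\tfrac94\cdot0.575\,t>1.5\,t .$$
This number never exceeds $20t$, so it is at least $t$ with probability at least $1/40$. In that event, let $G_2$ be the span of the top $t$ left singular vectors of $B$. Then $|\Pi_{G_2}p|^2\le20|B^Tp|^2/t$.

We have $|Q'^{1/2}p|\le r$. So with probability at least $79/80$, every $p$ satisfies $|B^Tp|=O(r\sqrt{t+\lambda})$. When $\lambda=\ln n$, this follows from the tail bound for the Gaussian vector $B^Tp$ and a union bound over $P$. When $\lambda=k$, it follows from $\|\Gamma\|=O(\sqrt k)$. Hence, with probability at least $1/80$,
$$|\Pi_{G_2}p|=O\bigl(r\sqrt{1+\lambda/t}\bigr)=O(\alpha r)\quad\text{for all }p .$$

*Case 2: $t<\lambda/\alpha^2$.* Put $s=8\sqrt t+\sqrt D/\alpha$. Draw a $D\times t$ standard Gaussian matrix $\Gamma$, and look for a $D\times t$ matrix $X$ with
$$|X^Tp|\le r\ \text{ for all }p\in P,\qquad X^T\Gamma+\Gamma^TX\succeq sI.\tag{4.1}$$
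This is a convex program.

Let $X^*$ have $t$ orthonormal columns in $G^*\cap E$. Consider the symmetric set
$$\mathcal A=\{Z:\ \|X^{*T}Z\|\le4\sqrt t,\ \ \|Z\|\le4\sqrt D\}.$$
Its Gaussian measure is at least $1-2e^{-2}>1/2$. We have $s^2\le128t+2D/\alpha^2\le132k/\alpha^2$. So the event $\Gamma\in sX^*+\mathcal A$ has probability at least
$$\tfrac12e^{-s^2t/2}\ge\tfrac12e^{-66k\lambda/\alpha^4}.$$

Suppose this event occurs. Then $X^*$ satisfies (4.1), because $4\sqrt t\le s/2$. Also $\|\Gamma\|\le s+4\sqrt D\le5\alpha s$. For any solution $X$ of (4.1) and any unit vector $w$,
$$|Xw|\ge\frac{\langle Xw,\Gamma w\rangle}{\|\Gamma\|}\ge\frac1{10\alpha}.$$
So the column space $G_2$ of $X$ has dimension $t$, and $|\Pi_{G_2}p|\le10\alpha|X^Tp|\le10\alpha r$.

In either case, $O(e^{66k\lambda/\alpha^4})$ independent trials suffice, and we keep the best flat found. For $\alpha=k^{1/4}$ the number of trials is $n^{O(1)}$. ∎

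## 5 Conclusions

A smallest radius $k$-flat can be approximated within $1+\epsilon$ in time linear in $dn$ and singly exponential in $k$. Under Gap-ETH, for $k$ and $1/\epsilon$ above fixed constants, the exponent $k^2/\epsilon$ is optimal up to a factor $O(\log^2(k/\epsilon))$. Under ETH alone, the exponent must be quadratic in $k$ for each small enough fixed $\epsilon$. Randomized polynomial time achieves ratio $O(k^{1/4})$, in addition to the ratio $O(\sqrt{\log n})$ of [VVYZ].

Three questions remain. We have not closed the logarithmic gap between Theorems 2.1 and 3.1. Our lower bound applies only to ratios near 1, so a large constant ratio may be achievable in time $2^{o(k^2)}(dn)^{O(1)}$. Finally, we do not know whether $1/4$ is the best exponent for polynomial time.
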